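\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Circ}{\mathbb{S}^1}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Existence of Geodesics\\ on the Space of $BV^2$-Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Nardi, Peyr\'e and Vialard that two immersed $BV^2$-curves at finite Finsler distance are joined by a path of least energy. We take a weak limit of the velocities in a Hilbert space and conclude by Helly's theorem and convexity, without martingales or reparameterizations. As in the original proof, the velocity of a path is a measurable $H^1$-valued map with square integrable $BV^2$-norm. In a separate section we show that this is the right form of the theorem: if velocities must be Bochner measurable in $BV^2$, the distance is unchanged, but a minimizer may fail to exist.
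\end{abstract}

\section{Introduction}

This paper concerns shortest paths between closed planar curves that may have corners. Nardi, Peyr\'e and Vialard \cite{NPV} measure a deformation of such a curve by its $BV^2$-norm with respect to arc length. Their main result \cite[Theorem 2.25]{NPV} states that the resulting distance is attained whenever it is finite. We derive it from textbook facts and two short lemmas.

One point in the statement needs care. Paths in \cite{NPV} have velocities in $L^2([0,1],BV^2)$. Since $BV^2$ is not separable, this notation has two meanings. In the \emph{wide} sense, the velocity is measurable with values in $H^1$ and its $BV^2$-norm is square integrable. In the \emph{Bochner} sense, it is also an a.e.\ limit of simple functions for the $BV^2$-norm. The text of \cite{NPV} refers to Bochner spaces, but its proof checks only the wide condition for the limit velocity. We prove the theorem in the wide sense, for all endpoints at finite distance. We also show that it is false in the Bochner sense.

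\subsection{Previous Works}

\paragraph{Geodesics for the $BV^2$ metric.}
The only earlier proof we know is that of \cite{NPV}. It normalizes the time parameter of a minimizing sequence, averages the velocities on dyadic intervals, and extracts a limit at each scale. These limits form a martingale, which converges thanks to the embedding $BV^2\subset H^1$. Each curve is then reparameterized at constant speed in order to compare energies. This last step calls for bounds and convergence results for reparameterizations, and for strong convergence of the velocities. (Strong convergence does not follow from an energy bound alone, as rapidly oscillating translations show.)

\paragraph{Geodesics for Sobolev metrics.}
Bruveris, Michor and Mumford \cite{BMM} controlled curves on metric balls through the inequalities of Poincar\'e and Gronwall, and \cite{NPV} carried this over to $BV^2$. Our two lemmas are a condensed form of those estimates. Bruveris \cite[Theorem 5.2]{Bru} obtained minimizing geodesics for $H^k$ metrics from the weak continuity of arc length derivatives, with no reparameterization. We borrow this idea. His proof is streamlined in \cite[Theorem 2.8]{BHRW} and made abstract in \cite[Theorem 2.1]{BMW}, whose authors also anticipate Finsler versions. These results assume that the curves form an open subset of a Hilbert space, so they do not cover $BV^2$.

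\paragraph{Paths in Banach spaces.}
The Bochner and metric definitions of Sobolev maps into a Banach space agree exactly when that space has the Radon--Nikodym property \cite{CJPR}. The space $BV^2$ lacks this property (see \cite[Remark 2.24]{NPV}). This alone does not decide whether a \emph{minimizing} path can be chosen in the Bochner class.

\subsection{Contributions}

Section~\ref{sec-main} contains the whole proof of existence (Theorem~\ref{thm-main}). The simplification comes from writing the energy as a fixed convex, lower semicontinuous functional on $L^2$, evaluated at three fields with at most one space derivative. Weak convergence of the velocities in $L^2([0,1],H^1)$ is then enough, and no weak topology on $BV^2$-valued paths has to be identified.

Section~\ref{sec-bochner} is not used in that proof. It shows that our reading of the statement loses nothing that is true. Both classes of paths give the same distance (Proposition~\ref{prop-same}), and for an explicit pair of curves no Bochner path attains it (Theorem~\ref{thm-example}).

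\section{Minimal Geodesics in the Space of $BV^2$-Curves}\label{sec-main}

In this section we define the metric, bound the curves along a path of given length, and prove the theorem. We write $\Circ=\R/\mathbb Z$. Function spaces with no indicated domain are taken on $\Circ$, with values in $\R$ or $\R^2$. A prime denotes the derivative in $s\in\Circ$, and a dot the derivative in time.

\subsection{The Space of Curves and Its Finsler Norm}

For $f\in L^2$ and $v\in H^1$ we set, allowing the value $+\infty$,
\[
V(f)=\sup\Big\{\int_{\Circ} f\cdot\phi'\dd s:\ \phi\in C^\infty,\ |\phi|\le1\Big\},
\]
\[
\|f\|_{BV}=\|f\|_\infty+V(f),\qquad \|v\|_{BV^2}=\|v\|_1+\|v'\|_{BV}.
\]
These norms define the spaces $BV$ and $BV^2$ and are equivalent to the usual ones. The embedding $BV^2\subset H^1$ is continuous. We use three standard facts (see \cite[Sections 3.1 and 3.2]{AFP}).
\begin{itemize}
\item[(a)] The functions $V$ and $\|\cdot\|_{BV}$ on $L^2$, and $\|\cdot\|_{BV^2}$ on $H^1$, are suprema of continuous linear forms. So they are convex, lower semicontinuous, and satisfy Jensen's inequality.
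\item[(b)] When finite, $V(f)$ is the pointwise variation of the right-continuous representative of $f$. Hence $|f(s)-f(r)|\le V(f)$, $V(\psi\circ f)\le\mathrm{Lip}(\psi)V(f)$, and $\|f_1f_2\|_{BV}\le\|f_1\|_{BV}\|f_2\|_{BV}$.
\item[(c)] Bounded subsets of $BV$ are relatively compact in $L^2$ (Helly's theorem).
\end{itemize}

\begin{defn}[{\bf immersed curves and Finsler norm}]
The set of immersed curves is $\B=\bigcup_{K>0}\B_K$, where
\[
\B_K=\{\gamma\in H^1(\Circ,\R^2):\ \|\gamma'\|_{BV}\le K\ \text{ and }\ |\gamma'|\ge1/K\text{ a.e.}\}.
\]
For $\gamma\in\B$ and $v\in H^1(\Circ,\R^2)$ we set
\[
\|v\|_\gamma=\int_{\Circ}|v|\,|\gamma'|\dd s+\int_{\Circ}|v'|\dd s+V\Big(\frac{v'}{|\gamma'|}\Big).
\]
\end{defn}

These are the space $\B$ and the $BV^2(\gamma)$-norm of \cite{NPV}, in the form given by equations (2.7) and (2.17) there. Corners and cusps are allowed.

\begin{lem}[{\bf bounds on a vector field}]\label{lem-field}
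Let $\gamma\in\B_K$, $v\in H^1$ and $w=v'/|\gamma'|$. Then
\[
\|w\|_\infty\le V(w),\qquad \|v'\|_{BV}\le2\|\gamma'\|_{BV}\|v\|_\gamma,\qquad \|v\|_{BV^2}\le3K\|v\|_\gamma.
\]
\end{lem}

\begin{proof}
We may assume $V(w)<\infty$. Since $\int w|\gamma'|=\int v'=0$, the value $w(s)$ is the average of $w(s)-w(r)$ for the weight $|\gamma'(r)|\dd r$. By (b) this gives the first bound, so that $\|w\|_{BV}\le2\|v\|_\gamma$. The second bound is (b) applied to $v'=|\gamma'|w$. The third follows by adding $\|v\|_1\le K\|v\|_\gamma$.
\end{proof}

\subsection{Paths of Curves and Existence of Geodesics}

\begin{defn}[{\bf paths and geodesics}]\label{def-path}
For $\gamma_0,\gamma_1\in\B$, let $\Pp(\gamma_0,\gamma_1)$ be the set of maps $\Gamma:[0,1]\to\B$ with $\Gamma(1)=\gamma_1$ and
\[
\Gamma(t)=\gamma_0+\int_0^t v(\tau)\dd\tau,\quad\text{where}\quad v\in L^2([0,1],H^1),\quad \int_0^1\|v(t)\|_{BV^2}^2\dd t<\infty.
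\]
The length and the energy of $\Gamma$ are
\[
\ell(\Gamma)=\int_0^1\|v(t)\|_{\Gamma(t)}\dd t,\qquad E(\Gamma)=\int_0^1\|v(t)\|^2_{\Gamma(t)}\dd t\ \ge\ \ell(\Gamma)^2.
\]
We denote by $d(\gamma_0,\gamma_1)^2$ the infimum of $E$ on $\Pp(\gamma_0,\gamma_1)$. A geodesic is a path that attains it.
\end{defn}

By (a), the integrands are measurable and every path is continuous for the $BV^2$-norm.

\begin{lem}[{\bf bounds along a path}]\label{lem-path}
If $\gamma_0\in\B_{K_0}$ and $\Gamma\in\Pp(\gamma_0,\gamma_1)$ has length at most $R$, then $\Gamma(t)\in\B_K$ for every $t$, where $K=K_0e^{2R}$.
\end{lem}

\begin{proof}
Let $u=\Gamma'$ and $\lambda(t)=\|v(t)\|_{\Gamma(t)}$, so that $u(t)=\gamma_0'+\int_0^tv'$. By (a) and Lemma~\ref{lem-field},
\[
\|u(t)\|_{BV}\le K_0+2\int_0^t\lambda(\tau)\|u(\tau)\|_{BV}\dd\tau,
\]
and Gronwall's inequality gives $\|u(t)\|_{BV}\le K$. For a.e.\ $s$, the function $u(\cdot,s)$ is absolutely continuous, and $|\dot u|=|v'|\le\lambda|u|$ by the first bound of Lemma~\ref{lem-field}. Gronwall's inequality, run backward from time $t$, gives $1/K_0\le|u(0,s)|\le e^R|u(t,s)|$.
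\end{proof}

\begin{thm}[{\bf existence of geodesics}]\label{thm-main}
Any two curves $\gamma_0,\gamma_1\in\B$ with $d(\gamma_0,\gamma_1)<\infty$ are joined by a geodesic.
\end{thm}

\begin{proof}
Let $\Gamma_n$ be a minimizing sequence of bounded energy, with velocities $v_n$. By Lemma~\ref{lem-path}, all the curves $\Gamma_n(t)$ lie in one set $\B_K$.

\medskip\noindent{\em Step 1: The limit.}
By Lemma~\ref{lem-field}, $v_n$ is bounded in the Hilbert space $L^2([0,1],H^1)$. Pass to a subsequence with $v_n\rightharpoonup v$, and set $\Gamma(t)=\gamma_0+\int_0^tv$. Then $\Gamma_n(t)\rightharpoonup\Gamma(t)$ in $H^1$ for every $t$. In particular $\Gamma(1)=\gamma_1$.

By (c), the weak convergence of $\Gamma_n'(t)$ to $\Gamma'(t)$ in $L^2$ is strong. Both bounds defining $\B_K$ pass to this limit, so $\Gamma(t)\in\B_K$ for every $t$. Dominated convergence in $t$ gives $\Gamma_n'\to\Gamma'$ in $L^2(Q)$, where $Q=[0,1]\times\Circ$. Along a further subsequence, the convergence holds a.e.\ on $Q$.

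\medskip\noindent{\em Step 2: The energy of the limit.}
The factors $|\Gamma_n'|^{\pm1}$ are uniformly bounded and converge a.e., so their products with a fixed test function converge strongly in $L^2(Q)$. Therefore
\[
Z_n=\Big(|\Gamma_n'|v_n,\ v_n',\ \frac{v_n'}{|\Gamma_n'|}\Big)\ \rightharpoonup\ Z=\Big(|\Gamma'|v,\ v',\ \frac{v'}{|\Gamma'|}\Big)\quad\text{in }L^2(Q,\R^6).
\]
Now $E(\Gamma_n)=\Phi(Z_n)$, where
\[
\Phi(f_0,f_1,f_2)=\int_0^1\big(\|f_0(t)\|_1+\|f_1(t)\|_1+V(f_2(t))\big)^2\dd t.
\]
A strongly convergent sequence in $L^2(Q)$ has a subsequence that converges in $L^2(\Circ)$ for a.e.\ $t$. So $\Phi$ is strongly lower semicontinuous, by (a) and Fatou's lemma. Being convex, it is also weakly lower semicontinuous, and
\[
\int_0^1\|v(t)\|_{\Gamma(t)}^2\dd t=\Phi(Z)\le\liminf_n\Phi(Z_n)=d(\gamma_0,\gamma_1)^2.
\]
By Lemma~\ref{lem-field}, $\int_0^1\|v\|_{BV^2}^2\dd t\le9K^2\Phi(Z)<\infty$. Thus $\Gamma$ belongs to $\Pp(\gamma_0,\gamma_1)$ and is a geodesic.
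\end{proof}

\section{Geodesics in the Class of Bochner Paths}\label{sec-bochner}

In this section we compare Definition~\ref{def-path} with its narrower variant. We call $\Gamma\in\Pp(\gamma_0,\gamma_1)$ a \emph{Bochner path} if its velocity is strongly measurable with values in $BV^2$. By Lebesgue's differentiation theorem for the Bochner integral \cite[Chapter II]{DU}, such a path is differentiable for the $BV^2$-norm at a.e.\ time.

\begin{rem}[{\bf metric description of paths}]
The role of $H^1$ in Definition~\ref{def-path} is only auxiliary. A map $\Gamma:[0,1]\to\B$ is a path if and only if there is $\theta\in L^2([0,1])$ with $\|\Gamma(t_2)-\Gamma(t_1)\|_{BV^2}\le\int_{t_1}^{t_2}\theta$ for all $t_1<t_2$. Necessity follows from (a). Conversely, such a map is absolutely continuous in the Hilbert space $H^1$. It is then the integral of its derivative $v$, and $\|v\|_{BV^2}\le\theta$ a.e.\ by (a).
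\end{rem}

\subsection{Equality of the Two Distances}

\begin{lem}[{\bf change of base curve}]\label{lem-base}
For each $K$ there is a constant $C_K$ such that, for $\gamma,\tilde\gamma\in\B_K$ and $v\in BV^2$,
\[
\|v\|_{\tilde\gamma}\le(1+C_K\eta)\|v\|_\gamma,\qquad\text{where }\eta=\big\||\gamma'|^2-|\tilde\gamma'|^2\big\|_{BV}.
\]
\end{lem}

\begin{proof}
By (b), the function
\[
k=\frac{|\gamma'|}{|\tilde\gamma'|}-1=\frac{|\gamma'|^2-|\tilde\gamma'|^2}{|\tilde\gamma'|\,(|\gamma'|+|\tilde\gamma'|)}
\]
satisfies $\|k\|_{BV}\le C\eta$, with $C$ depending only on $K$. By symmetry $|\tilde\gamma'|\le(1+C\eta)|\gamma'|$, which handles the first term of the norm. The second term does not depend on the curve. For the third, put $w=v'/|\gamma'|$. Then (b) and Lemma~\ref{lem-field} give $V(v'/|\tilde\gamma'|)=V(w+kw)\le(1+2C\eta)V(w)$.
\end{proof}

\begin{prop}[{\bf equality of the distances}]\label{prop-same}
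The infimum of $E$ over the Bochner paths from $\gamma_0$ to $\gamma_1$ equals $d(\gamma_0,\gamma_1)^2$.
\end{prop}

\begin{proof}
Let $\Gamma$ be a path of finite energy with velocity $v$. It lies in some $\B_K$ and is uniformly continuous in $BV^2$. Its piecewise affine interpolants $\Gamma_n$ at the times $j/n$ converge to it uniformly in $BV^2$, so for large $n$ they are Bochner paths in $\B_{2K}$. By Lemma~\ref{lem-base}, there are numbers $c_n\to1$ with $\|\cdot\|_{\Gamma_n(t)}\le c_n\|\cdot\|_{\Gamma(\tau)}$ whenever $|t-\tau|\le1/n$. For $t\in T=(j/n,(j+1)/n)$, Jensen's inequality gives
\[
\|\dot\Gamma_n(t)\|_{\Gamma_n(t)}^2\le n\int_T\|v(\tau)\|^2_{\Gamma_n(t)}\dd\tau\le c_n^2\,n\int_T\|v(\tau)\|^2_{\Gamma(\tau)}\dd\tau.
\]
Integrating in $t$, we get $E(\Gamma_n)\le c_n^2E(\Gamma)$.
\end{proof}

\subsection{Two Curves with No Bochner Geodesic}

The map $t\mapsto\min\{t,\cdot\}$ is a classical example of a Lipschitz path in $BV$ with no derivative in norm (compare \cite[Remark 2.24]{NPV}). We choose endpoints that force this behavior on a minimizer.

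Write $z^\pm=\max\{\pm z,0\}$, and let $e_1,e_2$ be the standard basis of $\R^2$. For small $\eps>0$, set $g(s)=1+\eps(1-8s)^+$ and
\[
\Gamma_*(t)(s)=-e_1\int_{|s|}^{1/2}\min\{1+\eps t,\,g(r)\}\dd r,\qquad t\in[0,1],\quad |s|\le\tfrac12.
\]
Each of these curves runs along a segment and back, and belongs to $\B$.

\begin{thm}[{\bf non-existence among Bochner paths}]\label{thm-example}
For $\eps$ small enough, the infimum of $E$ over the Bochner paths from $\gamma_0=\Gamma_*(0)$ to $\gamma_1=\Gamma_*(1)$ is finite and is not attained.
\end{thm}

\begin{proof}
With $\sigma=(1-t)/8$, the velocity of $\Gamma_*$ is $-\eps(\sigma-|s|)^+e_1$. Hence $\Gamma_*\in\Pp(\gamma_0,\gamma_1)$, and its speed for $t<1$ is $\eps(1+\eps t)\sigma^2+2\eps\sigma+4\eps/(1+\eps t)$. Its length is therefore $\ell_*=2A+4\beta\le5\eps$, where
\[
A=\int_0^{1/8}\Big(g-1+\frac s2(g^2-1)\Big)\dd s,\qquad \beta=\log(1+\eps).
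\]
Running $\Gamma_*$ at constant speed shows that $d(\gamma_0,\gamma_1)\le\ell_*$. By Proposition~\ref{prop-same}, the infimum is finite, and a minimizer would be a Bochner path $\Gamma=(x,y)$ of length $\ell\le\ell_*$. We assume that such a path exists and reach a contradiction.

\medskip\noindent{\em Step 1: Projection onto a line.}
We have $\gamma_0\in\B_5$ and, for small $\eps$, $\ell\le1$. So $\Gamma$ lies in $\B_K$ with $K=5e^2$. Let
\[
\ell_1=\int_0^1\|\dot xe_1\|_{\Gamma(t)}\dd t,\qquad \ell_2=\int_0^1\|\dot ye_2\|_{\Gamma(t)}\dd t.
\]
If $\alpha_1^2+\alpha_2^2=1$, then $\alpha_1\|v_1e_1\|_\gamma+\alpha_2\|v_2e_2\|_\gamma\le\|(v_1,v_2)\|_\gamma$. This holds term by term; for $V$, use test functions $(\alpha_1\phi_1,\alpha_2\phi_2)$. Integrating and optimizing in $\alpha$ gives $\ell_1^2+\ell_2^2\le\ell^2$, whence $\ell_2^2\le2\ell(\ell-\ell_1)$.

For small $\eps$, Lemma~\ref{lem-field} gives $\|\Gamma'(t)-\gamma_0'\|_{BV}\le2K\ell\le\frac12$ and $\|y'(t)\|_{BV}\le2K\ell_2$. Thus $\frac12\le\mathrm{sign}(s)\,x'\le\frac32$, and $X=xe_1$ is a Bochner path in $\B_K$ from $\gamma_0$ to $\gamma_1$. Since $|\Gamma'|^2-|X'|^2=(y')^2$, Lemma~\ref{lem-base} provides an absolute constant $C$ such that
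\[
\ell(X)\le(1+C\ell_2^2)\,\ell_1\le\ell_1+2C\ell^2(\ell-\ell_1).
\]
For small $\eps$ we have $2C\ell^2\le1$, and so $\ell(X)\le\ell\le\ell_*$.

\medskip\noindent{\em Step 2: Reduction to half of the circle.}
For $s\in I=(0,\frac12)$, let $\xi_1(t,s)=x(t,s)$ and $\xi_2(t,s)=x(t,-s)$. Put $p_j=\xi_j'\in[\frac12,\frac32]$ and $a_j=\log p_j$. Then $p_j(0,\cdot)=1$ and $p_j(1,\cdot)=g$. Values at $s\in[0,\frac12)$ are understood as right limits, and values at $\frac12$ as left limits. These are bounded linear forms on $BV$, so they commute with the time derivative of a Bochner path.

The function $\dot x'/|x'|$ equals $\dot a_1(t,s)$ at $s\in I$ and $-\dot a_2(t,s)$ at $-s$. Its jump at $0$ is $\dot a_1(t,0)+\dot a_2(t,0)$, whose time integral is $2\beta$. Hence $\ell(X)\ge J_1+J_2+2\beta$, where
\[
J_j=\int_0^1\Big(V_I(\dot a_j)+\int_I\big(|\dot\xi_j|\,p_j+|\dot p_j|\big)\dd s\Big)\dd t
\]
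and $V_I$ is the variation on $I$. For one of the two indices, which we fix and omit from now on,
\begin{equation}\label{eq-upper}
J\le A+\beta.
\end{equation}

\medskip\noindent{\em Step 3: A lower bound for $J$.}
Let $\delta\ge0$ be the supremum of $a(t,s)-a(t,r)$ over $t\in[0,1]$ and $0\le r\le s\le\frac12$. For $r\le s$ we have $V_I(f)\ge f(0)-f(\frac12)+2(f(s)-f(r))^+$. Taking $f=\dot a(t,\cdot)$ and integrating in time, we obtain
\begin{equation}\label{eq-var}
\int_0^1V_I(\dot a)\dd t\ge\beta+2\delta.
\end{equation}

For the other terms, let $\rho(t,s)=\min\{\int_0^sp,\int_s^{1/2}p\}$. This function vanishes at both ends of $I$, and satisfies $|\rho'|=p$ and $0\le\rho\le1$. Integration by parts gives $\int_I|\dot\xi|p\ge-\int_I\dot\xi\rho'=\int_I\dot p\rho$. As $|\dot p|+\dot p\rho\ge0$, it follows that
\begin{equation}\label{eq-low}
\int_I\big(|\dot\xi|\,p+|\dot p|\big)\dd s\ge\int_0^{1/8}\big(|\dot p|+\dot p\rho\big)\dd s.
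\end{equation}
For $s\le\frac18$, the bounds $\frac12\le p\le\frac32$ give $\rho=\int_0^sp=sp+h$, where
\[
h(t,s)=\int_0^s\big(p(t,r)-p(t,s)\big)\dd r\in[-\delta,1].
\]
Considering the two signs of $\dot p$ separately, we find
\[
|\dot p|+\dot p\rho\ \ge\ \partial_t\Big(p+\frac s2p^2\Big)+\dot p^-+\dot p^+h^+-\delta|\dot p|.
\]
We integrate this over $[0,1]\times(0,\frac18)$. The first term on the right contributes $A$, and $\iint|\dot p|\le\ell(X)\le1$. Together with \eqref{eq-var} and \eqref{eq-low}, this yields
\[
J\ge A+\beta+\delta+\int_0^1\!\!\int_0^{1/8}\big(\dot p^-+\dot p^+h^+\big)\dd s\dd t.
\]
By \eqref{eq-upper}, $\delta=0$, and a.e.\ on $[0,1]\times(0,\frac18)$ we have $\dot p\ge0$ and $\dot p\,h^+=0$.

\medskip\noindent{\em Step 4: The moving jump.}
The function $m(t)=p(t,0)$ is absolutely continuous and goes from $1$ to $1+\eps$. Since $\delta=0$, each $p(t,\cdot)$ is nonincreasing. So $p\le m$, and $h>0$ wherever $p<m$. For a.e.\ $s\in(0,\frac18)$, the function $p(\cdot,s)$ is therefore nondecreasing, and locally constant on the open set $\{t:p(t,s)<m(t)\}$. Letting $s\to0$ shows that $m$ is nondecreasing too. Thus, once $p(\cdot,s)$ is below $m$, it stays constant until time $1$, when it equals $g(s)$. Using right continuity in $s$, we conclude that
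\[
p(t,s)=\min\{m(t),g(s)\}\qquad\text{for all }t\in[0,1],\ s\in(0,\tfrac18).
\]

The times with $1<m(t)<1+\eps$ and $\dot m(t)>0$ form a set of positive measure. Choose one at which $X$ is differentiable in $BV^2$. The difference quotients of $p$ at this time are continuous on $(0,\frac18)$ and converge uniformly. Yet their limit equals $\dot m(t)>0$ where $g>m(t)$ and $0$ where $g<m(t)$, so it is discontinuous. This is a contradiction.
\end{proof}

\section{Conclusion}

Existence of geodesics for the $BV^2$ metric rests on two properties:
\begin{itemize}
\item[(i)] along paths of bounded length from a given curve, $\Gamma'$ stays bounded in $BV$ and away from zero;
\item[(ii)] the energy is a convex, lower semicontinuous function of $(|\Gamma'|v,\,v',\,v'/|\Gamma'|)$ in $L^2$.
\end{itemize}
Neither involves the dual of $BV^2$ or the dimension of the target. The proof of Theorem~\ref{thm-main} thus applies to closed curves in $\R^N$ and, with other constants, to any positive weights on the three terms of the norm.

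By Theorem~\ref{thm-example}, the minimizer cannot in general be taken to be a Bochner path. Our example uses cusps, which the space $\B$ of \cite{NPV} explicitly admits. We do not know whether the same failure occurs between smooth embedded curves.

\end{document}
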